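\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\bPhi}{\overline\Phi}
\begin{document}
\title{An answer-copying index that is maximin among all tests\\ when ability is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romero, Riascos and Jara showed that rejecting for a large number of identical answers gives the uniformly most powerful test of answer copying. Their theorem takes the response probabilities as known, and it compares only tests based on the number of identical answers. We remove both restrictions. Among all tests a uniformly most powerful one does not exist in general, so we measure the power that a test guarantees against every way of copying $k$ of the $N$ answers. For regular item response models with unknown ability we construct a test of level $\alpha$ whose guaranteed power is within $C/\sqrt N$ of the best possible. The same test does this for every $k$ and every interior ability, and $C$ is independent of $\alpha$ down to exponentially small levels. A divergence program gives the smallest detectable number of copied answers up to an additive constant. There are exams on which the new test has guaranteed power close to one, while every test based on the number of identical answers has guaranteed power at most about $\alpha$.

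\medskip\noindent\textbf{Key Words:} Answer Copying, Maximin Test, Nuisance Parameter, Neyman--Pearson Lemma.
\end{abstract}

\section{Introduction}

Testing agencies screen multiple-choice exams for pairs of students whose answers agree too often. The usual statistics, or indices, compare the number of identical answers with its distribution under a response model. Examples are the $\omega$ index of \citet{W97} and the generalized binomial test of \citet{LS06}. \citet{RRJ} gave these indices a theoretical basis by proving that the upper-tail test for this number is uniformly most powerful (UMP).

That result leaves two gaps. First, the Neyman--Pearson lemma is applied to the distribution of the count, so tests that use \emph{which} answers agree are not among the competitors. Second, the response probabilities are taken as known. They depend on the ability of the suspect, which must be estimated from the very answers that may have been copied. \citet{RRJ} point out that their guarantee is lost once the probabilities are estimated.

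Later work has proposed indices that address these issues. \citet{TG25} weight the $\omega$ statistic according to the questions on which the answers agree. \citet{MZ17} delete responses suspected of being copied. \citet{L23} gives a randomization test whose size is controlled without a response model. In the related field of person fit, \citet{LD88} use the Neyman--Pearson lemma against a fully specified model of aberrant behavior, and \citet{S01} corrects null distributions for an estimated ability. To our knowledge, no index has been proved optimal among all tests when the copied questions are unknown, even with known ability.

This article fills both gaps. We find the largest power that any test can guarantee against $k$ copied answers, and one test that attains it for all $k$ without knowing the ability. The error is $O(N^{-1/2})$ in power, or a bounded number of copied answers. The bound is uniform over levels from $0.15$ down to $e^{-cN}$. This matters because screening many pairs requires very small levels, at which local asymptotic theory does not apply.

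Several ingredients are classical. Divergence projections in testing go back to \citet{H65}; see \citet{VE26} for recent bounds at exponentially small levels. Calibrating a divergence by a squared normal quantile is familiar from saddlepoint approximations \citep{J95}. Making a statistic insensitive to an estimated parameter is the idea of Neyman's $C(\alpha)$ tests. Priors with unequal inclusion probabilities give minimax rates in \citet{CMS22}, and we fix the size of ours by the rejective sampling of \citet{H64}.

Section 2 states the problem and the main theorem. Section 3 constructs the index, and Section 4 proves the theorem. Section 5 compares the index with the count of identical answers. Section 6 treats many pairs, and Section 7 concludes.

\section{Applying Neyman--Pearson to the full answer pattern}

An exam has $N$ questions with $n$ options each. We condition on the answers $s_1,\dots,s_N$ of the source. The suspect has ability $\theta\in\mathbb R^d$ and copies a set $A$ of questions. Thus the suspect's answer is $X_i=s_i$ for $i\in A$, and the other answers are independent, with $X_i=v$ having probability $p_{iv}(\theta)$. Call this law $P_{\theta,A}$, and put $P_\theta=P_{\theta,\emptyset}$. We test
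\[
H_0:A=\emptyset\qquad\text{against}\qquad H_1:|A|\ge1 .
\]
Write $\pi_i=p_{is_i}$, $q_i=1-\pi_i$, $I_i=\one\{X_i=s_i\}$ and $M=\sum_iI_i$. A test is a function $\psi(X)\in[0,1]$. It has level $\alpha$ if $E_\theta\psi\le\alpha$ for all $\theta$ in $\Theta=\{|\theta|\le\rho\}$, where $\rho\ge1$. We allow $d=0$, which is the case of known probabilities. With randomization at the critical value, the earlier result is the following.

\begin{thm}[\citealp{RRJ}]\label{old}
Let $d=0$. Among level-$\alpha$ tests that are functions of $M$, the size-$\alpha$ test rejecting for large $M$ is most powerful against every nonempty $A$.
\end{thm}

The restriction to functions of $M$ cannot simply be deleted.

\begin{prop}
If $d=0$ and $0<\prod_i\pi_i<\alpha\le\min_i\pi_i$, no test is UMP among all level-$\alpha$ tests.
\end{prop}
\begin{proof}
The power against $A=\{i\}$ is $E[\psi I_i]/\pi_i\le\alpha/\pi_i$, with the expectation taken under $H_0$. The test $\alpha I_i/\pi_i$ attains this bound. A test attaining it for every $i$ has size $\alpha$ and vanishes almost surely unless all $I_i=1$. This forces $\alpha\le\prod_i\pi_i$.
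\end{proof}

We therefore measure power as a function of the number of copied answers. The \emph{guaranteed power} of $\psi$ is
\[
\beta_\psi(\theta,k)=\min_{|A|\ge k}E_{\theta,A}\psi .
\]
By Theorem \ref{old}, when $d=0$ one test maximizes it for all $k$ among functions of $M$. We seek the same property among all tests and for unknown $\theta$.

Let $\Theta_j=\{|\theta|\le\rho+j\}$. Let $\nu_i=(p_{iv}/q_i)_{v\ne s_i}$ be the distribution of an answer given that it differs from the source's. All vector norms are Euclidean. We assume, for some $\delta\in(0,1)$:
\begin{itemize}
\item[(R)] On $\Theta_2$ each $p_{iv}$ is at least $\delta$ and has continuous derivatives up to order three bounded by $1/\delta$.
\item[(I)] $\sum_i|\nu_i(\theta)-\nu_i(\theta')|^2\ge\delta N|\theta-\theta'|^2$ for all $\theta,\theta'\in\Theta_2$.
\end{itemize}
Condition (I) says that the non-matching answers carry information on ability. It is void when $d=0$. Consider the nominal response model behind the $\omega$ index, with bounded item parameters. There (R) holds, and $\log(\nu_{iv}/\nu_{iv'})$ is affine in $\theta$. So (I) holds once a fixed fraction of the questions have two options other than $s_i$ whose slopes are a fixed distance apart. If a fixed fraction have three options with separated slopes, it holds for every source.

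From now on $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $n,d,\rho,\delta$. The words ``bounded'' and ``Lipschitz'' refer to such constants. Let $\Phi=1-\bPhi$ be the standard normal distribution function, and define $z$ by $\bPhi(z)=\alpha$.

For $e\in[0,1]^N$, let $P_{\theta,e}$ be the law of $X$ when the questions are copied independently with probabilities $e_i$. It is the product law with marginals
\[
p_{iv}(\theta,e_i)=(1-e_i)p_{iv}(\theta)+e_i\one\{v=s_i\},
\]
and $P_{\theta,A}$ is the case $e=\one_A$. Let $\D_\theta(e,\vartheta)=\sum_i\D_{\theta i}(e_i,\vartheta)$ be the Kullback--Leibler divergence $\mathrm{KL}(P_{\theta,e}\|P_\vartheta)$, and put
\begin{equation}\label{K}
K(\theta)=\max\Big\{\sum_ie_i:\ e\in[0,1]^N,\ \vartheta\in\Theta_2,\ \D_\theta(e,\vartheta)\le z^2/2\Big\}.
\end{equation}
This is the most that a student of ability $\theta$ can copy, on average, while staying within divergence $z^2/2$ of some honest student.

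\begin{thm}\label{main}
Assume (R) and (I). There are constants $c,C$ such that the following holds whenever $e^{-cN}\le\alpha\le0.15$. Let $\phi$ be the test \eqref{test}, which involves neither $\theta$ nor $k$, and let $\sigma(\theta)\asymp\sqrt N$ be given by \eqref{sigma}.
\begin{enumerate}
\item[(a)] The test $\phi$ has level $\alpha$.
\item[(b)] For all $\theta\in\Theta$ and $1\le k\le N$,
\[
\beta_\phi(\theta,k)\ge\Phi\Big(\frac{k-K(\theta)}{\sigma(\theta)}\Big)-\frac C{\sqrt N}.
\]
\item[(c)] For every level-$\alpha$ test $\psi$, all $|\theta|\le\rho-\delta$ and $1\le k\le N$,
\[
\beta_\psi(\theta,k)\le\Phi\Big(\frac{k-K(\theta)}{\sigma(\theta)}\Big)+\frac C{\sqrt N}.
\]
\end{enumerate}
\end{thm}

The competitor in (c) may be designed for the true $\theta$ and $k$. Fix a target power $\beta\in[1/2,1)$ and let $N$ be large. Since $\sigma\asymp\sqrt N$, the least $k$ at which any test can guarantee power $\beta$ is
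\[
K(\theta)+\Phi^{-1}(\beta)\,\sigma(\theta)+O_\beta(1),
\]
and $\phi$ needs only $O_\beta(1)$ more copied answers than this.

\section{The copy index}

Put $\tau=z/\sqrt N$. Since $1\le z\le\sqrt{2\log(1/\alpha)}$, the constant $c$ in Theorem \ref{main} lets us assume that $\tau$ is below any given constant. Then $N\ge\tau^{-2}$ is large as well. We choose this $c$ last.

\subsection{The hardest way to copy}

Write $p(\theta,e)$ and $p(\vartheta)$ for the vectors in $\mathbb R^{Nn}$ with entries $p_{iv}(\theta,e_i)$ and $p_{iv}(\vartheta)$.

\begin{lemma}\label{sep}
For $\theta,\vartheta\in\Theta_2$ and $e\in\mathbb R^N$,
\[
|p(\theta,e)-p(\vartheta)|^2\ge c\,(|e|^2+N|\theta-\vartheta|^2).
\]
For $e\in[0,1]^N$ the same lower bound holds for $\D_\theta(e,\vartheta)$.
\end{lemma}
\begin{proof}
Let $\Delta_i$ be the norm of the $i$th block of the difference, and let $m=(1-e_i)q_i(\theta)$. Coordinate $s_i$ gives $|m-q_i(\vartheta)|\le\Delta_i$. The other coordinates give $|m\nu_i(\theta)-q_i(\vartheta)\nu_i(\vartheta)|\le\Delta_i$. Hence $\delta|\nu_i(\theta)-\nu_i(\vartheta)|\le2\Delta_i$, and (I) yields $N|\theta-\vartheta|^2\le C\sum_i\Delta_i^2$. Also $\delta|e_i|\le\Delta_i+C|\theta-\vartheta|$. This proves the first claim, and Pinsker's inequality gives the second.
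\end{proof}

For $\theta\in\Theta_1$ let $(\epsilon,\theta^*)$ solve \eqref{K}. We give option $v$ of question $i$ a score $h_{iv}$, defined by
\[
\lambda_{iv}=\log\frac{p_{iv}(\theta,\epsilon_i)}{p_{iv}(\theta^*)},\qquad
\bar\lambda_i=\sum_vp_{iv}(\theta)\lambda_{iv},\qquad
h_{iv}=\frac{\lambda_{iv}-\bar\lambda_i}t,
\]
where $t=\min_i(\lambda_{is_i}-\bar\lambda_i)$. Put
\begin{equation}\label{sigma}
\sigma_i^2=\sum_vp_{iv}(\theta)h_{iv}^2,\qquad \sigma^2=\sum_i(1-\epsilon_i)\sigma_i^2 .
\end{equation}
Finally write $\epsilon=ta$, $\theta^*=\theta+t\mu$ and $V=\sum_ia_i=K/t$. For small $r\ge0$ let
\[
D(r)=\D_\theta(ra,\theta+r\mu),\qquad
\lambda^r_{iv}=\log\frac{p_{iv}(\theta,ra_i)}{p_{iv}(\theta+r\mu)} .
\]
All these quantities are functions of $\theta$.

\begin{lemma}\label{saddle}
The solution of \eqref{K} is unique, $t\asymp\tau$ and $V\asymp N$. The functions $t/\tau$, $a_i$, $\mu$ and $h_{iv}$ are bounded and Lipschitz on $\Theta_1$, and $\lambda_{iv}^r/r$ is bounded and Lipschitz in $(\theta,r)$. Moreover
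\begin{gather}
h_{is_i}\ge1,\qquad \epsilon_i(h_{is_i}-1)=0,\qquad
\sum_{i,v}p_{iv}(\theta,\epsilon_i)\nabla\log p_{iv}(\theta^*)=0,\label{kkt}\\
D(t)=z^2/2,\qquad D'(t)=tV,\qquad D''(r)=V+O((r+\tau)N),\label{Dr}\\
\sigma^2=V(1+O(\tau)),\qquad t\sigma=z(1+O(\tau)).\label{sV}
\end{gather}
\end{lemma}
\begin{proof}
At first let $t>0$ be a small free parameter, and minimize $\D_\theta(e,\vartheta)-t\sum_ie_i$ over $[0,1]^N\times\Theta_2$. The minimum is at most $0$, so Lemma \ref{sep} gives $|\vartheta-\theta|\le Ct$ at any minimizer. As a function of $e_i$, the term $\D_{\theta i}$ has second derivative at least $\delta^2$, and its derivative at $0$ is $O(|\vartheta-\theta|)$. Hence $e_i\le Ct$. So every minimizer has the form $(ta,\theta+t\mu)$, where $(a,\mu)$ minimizes
\[
F=\sum_i(H_i-a_i),\qquad H_i=t^{-2}\D_{\theta i}(ta_i,\theta+t\mu),
\]
over $[0,C_1]^N\times\{|\mu|\le C_1\}$. We take the constant $C_1$ so large that $a_i,|\mu|\le C_1/2$ at every minimizer.

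The function $\D_{\theta i}$ and its gradient vanish at $(0,\theta)$. By Taylor's formula with integral remainder, $H_i$ and its gradient in $(a_i,\mu)$ extend to $t=0$ and are Lipschitz in $(\theta,t,a_i,\mu)$. At $t=0$,
\begin{equation}\label{H0}
H_i=\frac12\sum_v\frac{\big(a_i(\one\{v=s_i\}-p_{iv})-\mu\cdot\nabla p_{iv}\big)^2}{p_{iv}} .
\end{equation}
Apply Lemma \ref{sep} to $(ta,\theta+t\mu)$ and let $t\to0$. This shows that the sum of the quadratic forms \eqref{H0} is at least $c(|a|^2+N|\mu|^2)$ for all real $a$ and $\mu$. The Hessian of each $H_i$ is within $O(t)$ of its value at $t=0$. So for small $t$ the function $F$ is strongly convex in the norm $(|a|^2+N|\mu|^2)^{1/2}$, and its minimizer is unique.

Changing $(\theta,t)$ by $\Delta$ changes $\nabla F$ by $O(\sqrt N\Delta)$ in the dual norm. By strong convexity the minimizer moves by $O(\sqrt N\Delta)$, so $\mu$ moves by $O(\Delta)$. Given $\mu$, each $a_i$ solves a strongly convex problem in one variable, so it too moves by $O(\Delta)$.

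Evaluating $F$ at $\mu=0$, with every $a_i$ equal to a small constant, gives $\min F\le-cN$. Hence $\sum_ia_i\ge cN$ at the minimizer. By Lemma \ref{sep}, the value $G(\theta,t)$ of $N^{-1}\sum_iH_i$ at the minimizer satisfies $G\asymp1$, and $G$ is Lipschitz. For small $\tau$ the map $t\mapsto\tau/\sqrt{2G(\theta,t)}$ is thus a contraction of an interval $[c\tau,C\tau]$. Take $t$ to be its fixed point. Then $t/\tau$ is Lipschitz in $\theta$, and the minimizer has divergence exactly $z^2/2$. It is therefore the unique solution of \eqref{K}.

At this solution $\partial\D_{\theta i}/\partial e_i=\lambda_{is_i}-\bar\lambda_i$, so the first-order conditions are \eqref{kkt}. Some $\epsilon_i$ is positive, so the multiplier $t$ agrees with the $t$ defined before the lemma. The claims on $\lambda^r_{iv}/r$ and $h_{iv}$ follow from $\lambda^0_{iv}=0$ and (R).

By \eqref{kkt}, $D'(t)=t\sum_ia_ih_{is_i}=tV$. Since $D(0)=D'(0)=0$ and $|D'''|\le CN$, we obtain \eqref{Dr} and $z^2=t^2V(1+O(\tau))$. The numbers $h^0_{iv}=\lim_{r\to0}\lambda^r_{iv}/r$ have mean zero under $p_i(\theta)$, so $h_{iv}=h^0_{iv}+O(\tau)$. Thus $D''(0)=\sum_{i,v}p_{iv}(h^0_{iv})^2=\sigma^2+O(\tau N)$, which gives \eqref{sV}.
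\end{proof}

Note that $\delta\le\sigma_i^2\le C$, because $h_{is_i}\ge1$.

\subsection{The $\Omega$ index}

We estimate ability from the answers that cannot have been copied. Let $\hat\theta$ be a maximizer over $\Theta_1$ of
\[
\ell(\theta)=\sum_{i:\,X_i\ne s_i}\log\nu_{iX_i}(\theta).
\]
With $w_i=\big(\sigma_i^2,\sum_vh_{iv}\nabla p_{iv}\big)\in\mathbb R^{1+d}$, and all coefficients evaluated at $\theta$, define
\[
T_\theta=\sum_ih_{iX_i},\qquad
B_\theta=\sum_i\Big(\frac{I_i-\pi_i}{q_i}-\epsilon_i\Big)w_i .
\]
The index is
\[
\Omega=T_{\hat\theta}-K(\hat\theta)+|B_{\hat\theta}|^2/N .
\]
An honest answer adds zero to $T_\theta$ on average, and a copied answer adds at least one. The last term of $\Omega$ is of order one under the hardest copying pattern. Under other patterns it offsets the change in the variance of $T_\theta$ and the effect of estimating $\theta$. This is what makes the error in Theorem \ref{main} uniform in $\alpha$.

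The estimate $\hat\theta$ can fail if a large part of the exam is copied, so we add a crude check for that case. By (R) and (I) there is a constant $c_0\in(0,1/4]$ such that
\begin{equation}\label{c0}
\sum_i(1-e_i)|\nu_i(\theta)-\nu_i(\theta')|^2\ge\tfrac12\delta N|\theta-\theta'|^2
\quad\text{whenever }\sum_ie_i\le c_0N .
\end{equation}
By Lemma \ref{sep}, the convex set $\{p(\theta,e):e\in[0,1]^N,\ \sum_ie_i\ge c_0N\}$ lies at distance at least $4c_1\sqrt N$ from $p(\vartheta)$, for a constant $c_1$. Let $u_{\theta\vartheta}$ be the unit vector from $p(\vartheta)$ toward the nearest point of this set. Choose a net $\mathcal G\subset\Theta$ of bounded size such that replacing $\theta\in\Theta$ by its nearest net point moves every $p(\theta,e)$ by at most $c_1\sqrt N$. With $Y=(\one\{X_i=v\})_{i,v}$, put
\[
\Gamma=\min_{\vartheta\in\mathcal G}\max_{\theta\in\mathcal G}\ u_{\theta\vartheta}\cdot(Y-p(\vartheta)).
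\]
The test is
\begin{equation}\label{test}
\phi=\one\{\Omega>b\ \text{ or }\ \Gamma>2c_1\sqrt N\},
\end{equation}
where $b\ge0$ is the smallest number for which $\phi$ has level $\alpha$. Section \ref{level} shows that $b$ exists and is bounded.

\begin{lemma}\label{guard}
Let $\theta_0\in\Theta$. The event $\Gamma>2c_1\sqrt N$ has probability at most $Ce^{-cN}$ under $P_{\theta_0}$. It has probability at least $1-Ce^{-cN}$ under $P_{\theta_0,A}$ if $|A|\ge c_0N$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-Ce^{-cN}$ all the forms in $\Gamma$ differ from their means by less than $c_1\sqrt N$. Under $P_{\theta_0}$, take $\vartheta$ nearest to $\theta_0$. The mean is then at most $c_1\sqrt N$ for every $\theta$. Under $P_{\theta_0,A}$, take $\theta$ nearest to $\theta_0$. By convexity the mean is then at least $3c_1\sqrt N$ for every $\vartheta$.
\end{proof}

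\section{Error rates}

\subsection{The effect of estimating ability}

Let $\bar B(e)=E_{\theta,e}B_\theta=\sum_i(e_i-\epsilon_i)w_i$.

\begin{lemma}\label{mean}
Let $\theta,\theta'\in\Theta_1$, $\Delta=|\theta-\theta'|$ and $e\in[0,1]^N$. Then
\[
E_{\theta,e}T_{\theta'}-K(\theta')\ge\sum_ie_i-K(\theta)-|\bar B(e)|\Delta-CN\Delta^2 .
\]
If $e=\epsilon(\theta)$, the left side is $O(N\Delta^2)$.
\end{lemma}
\begin{proof}
Primes denote values at $\theta'$. Put $x_{iv}=p_{iv}(\theta,\epsilon_i)$ and $y_{iv}=p_{iv}(\theta^*)$. By Lemma \ref{saddle}, $x_{iv}-y_{iv}=y_{iv}(\exp\lambda_{iv}-1)$ is $O(\tau)$ and has Lipschitz constant $O(\tau)$.

The sum $\sum_{i,v}x_{iv}\log(x_{iv}/y_{iv})$ equals $z^2/2$ at both $\theta$ and $\theta'$. The second differential of $x\log(x/y)$ is $x(dx/x-dy/y)^2$, which is $O(\tau^2\Delta^2)$ along the segment from $(x'_{iv},y'_{iv})$ to $(x_{iv},y_{iv})$. As probabilities sum to one, Taylor's formula gives
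\[
\sum_{i,v}(x_{iv}-x'_{iv})\lambda'_{iv}
=\sum_{i,v}(y_{iv}-y'_{iv})\Big(\frac{x'_{iv}}{y'_{iv}}-1\Big)+O(\tau^2N\Delta^2).
\]
On the right, expand $y_{iv}-y'_{iv}$ about $\theta^*(\theta')$. The linear terms sum to zero by the last equation of \eqref{kkt}, and the rest is $O(\tau N\Delta^2)$. By \eqref{kkt} we also have $\sum_{i,v}x'_{iv}h'_{iv}=K'$, so the left side equals $t'(E_{\theta,\epsilon}T_{\theta'}-K')$. This proves the second claim.

For the first claim, write
\[
E_{\theta,e}T_{\theta'}-E_{\theta,\epsilon}T_{\theta'}
=\sum_i(e_i-\epsilon_i)\Big(h'_{is_i}-\sum_vp_{iv}(\theta)h'_{iv}\Big).
\]
We have $e_ih'_{is_i}\ge e_i$. If $\epsilon_i>0$, then \eqref{kkt} gives
\[
\epsilon_i(h'_{is_i}-1)=(\epsilon_i-\epsilon'_i)(h'_{is_i}-h_{is_i})=O(\Delta^2).
\]
Finally $\sum_vp_{iv}(\theta')h'_{iv}=0$, so
$\sum_vp_{iv}(\theta)h'_{iv}=(\theta-\theta')\cdot\sum_vh_{iv}\nabla p_{iv}(\theta)+O(\Delta^2)$.
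Summing over $i$ and using the second claim completes the proof.
\end{proof}

To control random errors without losing logarithmic factors, split the questions into two halves whose sizes differ by at most one. Under a given product law, call $R$ a \emph{remainder} if $R=R_1+R_2$, where $R_j\ge0$ depends only on the answers in half $j$ and $E\exp(cR_j)\le C$. Sums and bounded positive multiples of remainders are remainders, and the letter $R$ may change from line to line. Part (c) below is a simple form of the concentration approach to nonlinear statistics; compare \citet{CS07}.

\begin{lemma}\label{rem}
Let the $X_i$ be independent. For an array $f=(f_{iv})$ put $S(f)=\sum_i(f_{iX_i}-Ef_{iX_i})$.
\begin{enumerate}
\item[(a)] If $f$ is bounded, then $S(f)^2/N$ is at most a remainder.
\item[(b)] Let each $f_{iv}(\cdot)$ be Lipschitz on $\Theta_1$, let $\theta\in\Theta_1$, and let $\eta>0$ be a constant. There is a remainder $R$ such that
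$|S(f(\theta'))-S(f(\theta))|\le\eta N|\theta'-\theta|^2+R$ for all $\theta'\in\Theta_1$.
\item[(c)] Let $W=S(f)$ with $f$ bounded, and suppose that each half contributes variance at least $cN$. Let $R=R_1+R_2$, where $R_j\ge0$ is any function of half $j$. Then for all real $y$ and all $u\ge0$,
\begin{gather*}
E[\exp(uR);|W-y|\le R]\le\frac C{\sqrt N}\sum_jE[(1+R_j)\exp(2uR_j)],\\
\big|P(W\pm R>y)-\bPhi\big(y/\sqrt{\operatorname{Var}W}\big)\big|\le\frac{C(1+ER)}{\sqrt N}.
\end{gather*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Hoeffding's inequality to each half.

(b) Let $G_j(\xi)$ be the contribution of half $j$ to the difference at $\theta'=\theta+\xi/\sqrt N$. By Hoeffding's inequality its increments are subgaussian with scale $C|\xi-\xi'|$. Dudley's entropy bound \citep[Theorem 8.1.6]{V18}, applied in a $d$-dimensional ball, gives
\[
P\Big(\sup_{|\xi|\le m}|G_j(\xi)|>y\Big)\le C\exp(-cy^2/m^2).
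\]
Take $R_j=\sup_\xi(|G_j(\xi)|-\eta|\xi|^2/2)$. For $y\ge1$, a union bound over the shells $m-1\le|\xi|\le m$ gives
$P(R_j>y)\le\sum_{m\ge1}C\exp(-c(y+m^2)^2/m^2)\le C\exp(-cy)$.

(c) Where $R_j$ is the larger of $R_1$ and $R_2$, we have $R\le2R_j$. Condition on half $j$ and apply the Berry--Esseen theorem to the other half. The conditional probability that $|W-y|\le2R_j$ is at most $C(1+R_j)/\sqrt N$. This gives the first bound. The second follows from the case $u=0$ and the Berry--Esseen theorem for $W$.
\end{proof}

\begin{lemma}\label{exp}
Let $\theta\in\Theta_1$, $\sum_ie_i\le c_0N$ and $W=T_\theta-E_{\theta,e}T_\theta$. Under $P_{\theta,e}$ there is a remainder $R$ with
\[
\Omega\ge W+\sum_ie_i-K(\theta)+\frac{|\bar B(e)|^2}{4N}-R .
\]
If $e=\epsilon(\theta)$, then also $\Omega\le W+R$.
\end{lemma}
\begin{proof}
By Pinsker's inequality and \eqref{c0},
\[
E[\ell(\theta')-\ell(\theta)]=-\sum_i(1-e_i)q_i(\theta)\,\mathrm{KL}(\nu_i(\theta)\|\nu_i(\theta'))\le-cN|\theta'-\theta|^2 .
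\]
Let $\Delta=|\hat\theta-\theta|$. Since $\ell(\hat\theta)\ge\ell(\theta)$, Lemma \ref{rem}(b) with $\eta=c/2$ gives $N\Delta^2\le R$. A second use of Lemma \ref{rem}(b), with $f=h$, gives
\[
\big|T_{\hat\theta}-W-(E_{\theta,e}T_{\theta'})|_{\theta'=\hat\theta}\big|\le R .
\]
Next, $|B_{\hat\theta}-B_\theta|\le CN\Delta$, so Lemma \ref{rem}(a) gives $|B_{\hat\theta}-\bar B(e)|^2/N\le R$. In particular $|B_{\hat\theta}|^2/N\ge|\bar B(e)|^2/(2N)-R$. The lower bound now follows from Lemma \ref{mean} and the inequality $|\bar B(e)|\Delta\le|\bar B(e)|^2/(4N)+N\Delta^2$. The upper bound follows from the second claim of Lemma \ref{mean} and $\bar B(\epsilon)=0$.
\end{proof}

\subsection{Type-I error rate}\label{level}

Put $\M(y)=\exp(y^2/2)\bPhi(y)$. For $y>0$, the Mills inequalities $y/(1+y^2)\le\sqrt{2\pi}\,\M(y)\le1/y$ give
\begin{equation}\label{mills}
|\M'(y)|\le\M(y)/y\le y^{-2},\qquad -(\log\bPhi)'(y)\ge y .
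\end{equation}
Below, $Z$ denotes a standard normal variable.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix $\theta_0\in\Theta$. The map $\theta\mapsto\theta_0-t(\theta)\mu(\theta)$ is a contraction of $\Theta_1$ into itself, so $\theta_0=\theta^*(\theta)$ for some $\theta\in\Theta_1$. Let $Q=P_{\theta,\epsilon(\theta)}$ and $W=T_\theta-E_QT_\theta$. Then
\[
dP_{\theta_0}/dQ=\exp(-z^2/2-tW).
\]
Since $K\le C\tau N\le c_0N$, Lemma \ref{exp} gives $\Omega\le W+R$ with $R$ a remainder under $Q$. So for $0\le y\le1/\tau$,
\[
e^{z^2/2}P_{\theta_0}(\Omega>y)\le E_Q[e^{-tW};W>y]+E_Q[e^{tR};|W-y|\le R].
\]
For small $\tau$, Lemma \ref{rem}(c) bounds the last term by $C/\sqrt N$.

The function $w\mapsto e^{-tw}\one\{w>y\}$ has total variation at most $2$. By the Berry--Esseen theorem, the first term is therefore within $C/\sqrt N$ of
\[
E[e^{-t\bar\sigma Z};\bar\sigma Z>y]=\M(t\bar\sigma)-E[e^{-t\bar\sigma Z};0<\bar\sigma Z\le y],
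\]
where $\bar\sigma^2=\operatorname{Var}_QW=\sigma^2+O(\tau N)$. The subtracted term is at least $cy/\sqrt N$, because $ty\le C$ and $y\le\sqrt N$. By \eqref{sV} and \eqref{mills}, $\M(t\bar\sigma)=\M(z)+O(\tau/z)$, and $\tau/z=N^{-1/2}$. Hence
\[
P_{\theta_0}(\Omega>y)\le\alpha+e^{-z^2/2}\,(C-cy)/\sqrt N .
\]
Take $y=(C+1)/c$, which is at most $1/\tau$ for small $\tau$. The margin left below $\alpha$ is $e^{-\tau^2N/2}/\sqrt N$. For small $\tau$ this exceeds the probability $Ce^{-cN}$ in Lemma \ref{guard}. So the critical value $y$ gives level $\alpha$. By right-continuity a smallest such value $b\ge0$ exists, and it is bounded.
\end{proof}

\subsection{Power}

\begin{proof}[Proof of Theorem \ref{main}(b)]
The claimed bound increases with $k$, so it suffices to bound $E_{\theta,A}\phi$ when $|A|=k$. By Lemma \ref{guard} we may assume $k\le c_0N$. Put
\[
x=(k-K)/\sigma,\qquad y=|\bar B(\one_A)|/\sqrt N,\qquad \sigma_A^2=\sum_{i\notin A}\sigma_i^2 .
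\]
Under $P_{\theta,A}$, the variable $W$ of Lemma \ref{exp} is $\sum_{i\notin A}h_{iX_i}$. It has variance $\sigma_A^2$, and each half contributes at least $cN$ because $k\le N/4$. Absorbing $b$ in the remainder, Lemmas \ref{exp} and \ref{rem}(c) give
\[
E_{\theta,A}\phi\ge\Phi\Big(\frac{x\sigma+y^2/4}{\sigma_A}\Big)-\frac C{\sqrt N}.
\]
The first coordinate of $\bar B(\one_A)$ is $\sigma^2-\sigma_A^2$, so $|\sigma/\sigma_A-1|\le Cy/\sqrt N$. Therefore
\[
\frac{x\sigma+y^2/4}{\sigma_A}\ge x+\frac{cy^2-C|x|y}{\sqrt N}\ge x-\frac{Cx^2}{\sqrt N}.
\]
If $|x|\le\log N$, then $\Phi(x-Cx^2/\sqrt N)\ge\Phi(x)-O(N^{-1/2})$, as required. If $x>\log N$, the left side of the last display is at least $c\log N$, so the power is $1-O(N^{-1/2})$. If $x<-\log N$, the claim is trivial.
\end{proof}

\subsection{The power of an arbitrary test}

For part (c) we need a prior on sets of exactly $k$ questions. Independent copying makes $|A|$ fluctuate by about $\sqrt k$, which is more than our precision allows. We therefore condition on $|A|=k$, and the next lemma controls the effect on the likelihood ratio.

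Let $f(\cdot;e)$ be the Poisson binomial probability mass function with success probabilities $e_i$. We recall a result of \citet{D64}: every mode of $f$ lies within distance $1$ of the mean, and an integer mean is a mode.

\begin{lemma}\label{pb}
Let $k\ge1$ be an integer. Suppose that $0\le e_i,y_i\le\min(1/2,Ck/N)$ and $\sum_ie_i=k$, and put $S=\sum_iy_i-k$. Then
\[
\frac{f(k;y)}{f(k;e)}=1+O\Big(\frac kN+\frac{|S|+S^2}k\Big).
\]
\end{lemma}
\begin{proof}
Darroch's theorem and Chebyshev's inequality give $f(k;e)\ge c/\sqrt k$. This settles the case $|S|>k/2$, so assume $|S|\le k/2$.

Write $\partial f(j)=f(j-1)-f(j)$. For a Poisson binomial law of variance $v$, Fourier inversion gives
\[
\sup_j|\partial^2f(j)|\le\int_{-\pi}^{\pi}\xi^2\exp(-v(1-\cos\xi))\,d\xi\le C(1+v)^{-3/2}.
\]
Let $f$ have a parameter $u$ on the segment from $e$ to $y$, and let $f_{-i}$ omit trial $i$. The variance of $f$ is at least $k/4$, so $\partial^2f$ and $\partial^2f_{-i}$ are $O(k^{-3/2})$. The difference $\partial f$ changes sign at a mode, and a mode lies within $1+|S|$ of $k$. Hence $|\partial f(k)|\le C(1+|S|)k^{-3/2}$.

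From $f=f_{-i}+u_i\,\partial f_{-i}$, the derivative of $f$ in $u_i$ is $\partial f_{-i}=\partial f-u_i\,\partial^2f_{-i}$. So the derivative of $f(k)$ along the segment is
\[
S\,\partial f(k)-\sum_i(y_i-e_i)u_i\,\partial^2f_{-i}(k)=O\big(k^{-3/2}(|S|+S^2+k^2/N)\big).
\]
Integrate and divide by $f(k;e)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $x=(k-K)/\sigma$. If $x>\log N$ the claim is trivial. If $x<-\log N$, it follows from the claim for a larger $k$ with $-\log N\le x\le1-\log N$, since $\beta_\psi$ is nondecreasing in $k$. So assume $|x|\le\log N$, and put
\[
r=k/V=t+x\sigma/V,\qquad e=ra,\qquad Q=P_{\theta,e},\qquad P=P_{\theta+r\mu}.
\]
Here $r\asymp k/N$ and $r\le C(\tau+N^{-1/2}\log N)$, so $r$ is small. In particular $k\le N/4$ and $\theta+r\mu\in\Theta$. Thus $E_P\psi\le\alpha$.

\emph{Step 1: the prior.} Include the questions in $A$ independently with probabilities $e_i$, and condition on $|A|=k$. Let $Q^*$ be the resulting mixture of the laws $P_{\theta,A}$. Then $\beta_\psi(\theta,k)\le E_{Q^*}\psi$.

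Before conditioning, the events $i\in A$ are independent given $X$. Their conditional probabilities are $y_i=I_ie_i/(e_i+(1-e_i)\pi_i)\le e_i/\delta$, and $E_Qy_i=e_i$. By Bayes' formula, $g=dQ^*/dQ=f(k;y)/f(k;e)$. Apply Lemma \ref{pb}, and apply Lemma \ref{rem}(a) to $\sum_i(y_i-e_i)/r$. This gives
\begin{equation}\label{g}
|g-1|\le(r+N^{-1/2})R
\end{equation}
for a remainder $R$ under $Q$. In particular $E_Qg^2\le C$.

Let $\bar Q=Q^*$ if $k\ge\sqrt N$, and $\bar Q=Q$ otherwise. By \eqref{g}, in both cases $\bar Q$ is within $C/\sqrt N$ of $Q^*$ in total variation, and $\log(d\bar Q/dQ)\le CrR$.

\emph{Step 2: the likelihood ratio.} By \eqref{kkt}, $E_QT_\theta=k$. With the notation of Lemma \ref{rem} under $Q$,
\[
\log(dQ/dP)=D(r)+r(T_\theta-k)+r\,S(\lambda^r/r-\lambda/t).
\]
The entries of $\lambda^r/r-\lambda/t$ are $O(|x|/\sqrt N)$. So Lemma \ref{rem}(a) gives $|S(\lambda^r/r-\lambda/t)|\le|x|\sqrt R\le x^2+R$. Thus $L=\log(d\bar Q/dP)$ satisfies
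\begin{equation}\label{L}
L\le m+r(T_\theta-k+R),\qquad m=D(r)+rx^2,
\end{equation}
with $R$ a remainder under $Q$. By Cauchy--Schwarz, $E_{Q^*}R=E_Q[gR]\le C$.

Every set $A$ drawn by the prior has $h_{is_i}=1$ for $i\in A$. So under $P_{\theta,A}$ the variable $T_\theta-k$ is centered, with variance $\sigma_A^2\asymp N$. Put $\tilde\sigma^2=\sum_i(1-e_i)\sigma_i^2$. Then $\tilde\sigma^2-\sigma_A^2=E_{\theta,A}U$, where
\[
U=\sum_i\sigma_i^2\Big(\frac{I_i-\pi_i}{q_i}-e_i\Big).
\]
As $U$ is centered under $Q$, the prior mean of $|\tilde\sigma^2-\sigma_A^2|$ is at most $E_Q[g|U|]\le C\sqrt N$.

Apply Lemma \ref{rem}(c) under each $P_{\theta,A}$, and average over $A$. Replacing $\sigma_A$ by $\tilde\sigma$ in the normal tail costs $O(|\tilde\sigma^2-\sigma_A^2|/N)$. With \eqref{L} we obtain
\begin{equation}\label{tail}
\bar Q(L>m+uy)\le\bPhi(y)+\eta\quad\text{for all real }y,
\end{equation}
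where $u=r\tilde\sigma$ and $\eta=C/\sqrt N$.

\emph{Step 3: the Neyman--Pearson bound.} Suppose that $E_{\bar Q}\psi\ge\Phi(w)+\eta$ for some $w$. By \eqref{tail}, $E_{\bar Q}[\psi;L\le m+uy]\ge\Pr(-w<Z\le y)$ for all $y$. Integrating against $u\exp(-m-uy)\,dy$ gives
\begin{equation}\label{np}
\alpha\ge E_{\bar Q}[\psi\exp(-L)]\ge E[\exp(-m-uZ);Z>-w]=\exp\Big(\frac{u^2}2-m\Big)\bPhi(u-w).
\end{equation}

\emph{Step 4: evaluation.} Put $\zeta=u-x$ and $\kappa=\tau(1+|x|^3)$. We have $r+\tau\le C\tau(1+|x|)$ and $\tilde\sigma=\sigma+O(|x|)$. By \eqref{Dr} and \eqref{sV},
\[
m=\frac{z^2}2+t\sigma x+\frac{x^2}2+O(\kappa),\qquad
\zeta=t\sigma+O\big(\tau(|x|+x^2)\big).
\]
Hence $u^2/2-m=(\zeta^2-z^2)/2+O(\kappa)$. Also $\zeta/z=1+O(\tau+x^2/\sqrt N)$, so $\zeta\ge3z/4$, and \eqref{mills} gives $\M(\zeta)=\M(z)\exp(O(\kappa))$.

Take $w=x+\gamma$ with $0\le\gamma\le1/4$. By \eqref{mills}, $\bPhi(\zeta-\gamma)\ge\bPhi(\zeta)\exp(z\gamma/2)$. Thus \eqref{np} implies
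\[
\alpha\ge\alpha\exp(z\gamma/2-C_2\kappa)
\]
for a constant $C_2>0$. This is false for $\gamma=3C_2(1+|x|^3)/\sqrt N$, which is below $1/4$ because $N$ is large. For this $\gamma$, therefore,
\[
E_{\bar Q}\psi<\Phi(x+\gamma)+\eta\le\Phi(x)+C/\sqrt N .
\]
Step 1 completes the proof.
\end{proof}

\section{Index comparison}

The threshold $K$ has a simple leading term, and with known probabilities the scores are explicit. Let $o_i=\pi_i/q_i$, and let $J=\sum_{i,v}\nabla p_{iv}\nabla p_{iv}^{\top}/p_{iv}$ be the information matrix of the exam.

\begin{corollary}\label{closed}
Under the hypotheses of Theorem \ref{main}, $K=z\sqrt{V_0}+O(z^2)$ and $\sigma=\sqrt{V_0}+O(z)$, where
\[
V_0=\max_{\mu\in\mathbb R^d}\Big\{\sum_io_i\,(1+\mu\cdot\nabla\log\pi_i)_+^2-\mu^\top J\mu\Big\}.
\]
If $d=0$, then $V_0=\sum_io_i$ and, at every level,
\[
T=\sum_i\frac{I_i-\pi_i}{1-\pi_i}.
\]
In that case the test $\one\{T>K+b\}$ has level $\alpha$ and satisfies Theorem \ref{main}(b) with error $Cz/\sqrt N$.
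\end{corollary}
\begin{proof}
By \eqref{H0}, at $t=0$ the objective in the proof of Lemma \ref{saddle} is
\[
F=\sum_i\Big(\frac{a_i^2}{2o_i}-a_i(1+\mu\cdot\nabla\log\pi_i)\Big)+\frac12\mu^\top J\mu .
\]
The constraints involving $C_1$ are inactive. Minimizing first over $a\ge0$ gives $\min F=-V_0/2$. Stationarity under rescaling of $(a,\mu)$ shows that the minimum also equals $-\sum_ia_i/2$. The minimizer is Lipschitz in $t$, so $V=V_0+O(\tau N)$. Now use $K=tV$ and \eqref{sV}.

Let $d=0$. If $\epsilon_i=0$ then $h_{is_i}=0$, contrary to \eqref{kkt}. So $h_{is_i}=1$ for all $i$. The other options share one score, and the scores have mean zero. This gives the formula for $T$. The level is at most $\alpha$ because $T-K\le\Omega$.

For $|A|=k\le N/4$, the Berry--Esseen theorem gives power $\Phi(x\sigma/\sigma_A)+O(N^{-1/2})$, with $x=(k-K)/\sigma$. Since $|\sigma_A^2-\sigma^2|\le C(k+K)\le C\tau N(1+|x|)$, this is $\Phi(x)+O(\tau)$. For $k>N/4$, the statistic $T$ has mean $k$, and Hoeffding's inequality applies.
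\end{proof}

With known probabilities and a fixed level, it is thus enough to weight each match by $1/(1-\pi_i)$. Likely matches receive more weight, because copying on those questions changes the fewest answers and is the hardest to see. If all $\pi_i$ are equal, $T$ is an increasing function of $M$, and we recover the statistic of Theorem \ref{old}.

For unequal $\pi_i$ the count can lose much of the available power. Fix $\alpha$, let $N\to\infty$ with $k=O(\sqrt N)$, and let $q_{(1)}\le\dots\le q_{(N)}$ be the ordered $q_i$. By Theorem \ref{old} and the central limit theorem, every level-$\alpha$ function $\psi$ of $M$ satisfies
\[
\beta_\psi(\theta,k)\le\Phi\Big(\frac{q_{(1)}+\dots+q_{(k)}}{(\sum_i\pi_iq_i)^{1/2}}-z\Big)+o(1).
\]
By contrast, $\beta_\phi(\theta,k)\ge\Phi(k/\sqrt{V_0}-z)-o(1)$.

For example, let $d=0$ and $\alpha=0.001$. Suppose that one tenth of the questions have $\pi_i=0.9$ and the rest have $\pi_i=0.3$. At $k\sim5\sqrt N$, the limits are about $0.025$ for the count and $0.91$ for $\phi$. Next suppose that a fraction $\eta$ have $\pi_i=1-\eta$ and the rest have $\pi_i=1/2$, so that $V_0\le2N$. At $k\sim\sqrt{N/\eta}$, the two limits tend to $\alpha$ and to $1$ as $\eta\to0$.

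Corollary \ref{closed} also gives the leading cost of not knowing the ability. The function maximized there is concave in $\mu$, because $F$ is convex. Hence $V_0\ge\sum_io_i$, with equality exactly when $\sum_i\nabla\pi_i/q_i=0$.

\section{Massive cheating}

Suppose that an agency screens $m$ ordered pairs, and that (R) and (I) hold for every source. Apply $\phi$ to each pair at level $\alpha_0/m$, with $\alpha_0\le0.15$. By Theorem \ref{main}(a) and Bonferroni's inequality, the probability of flagging any pair who worked independently is at most $\alpha_0$. No independence between different pairs is needed.

The theorem applies for all $m\le\alpha_0e^{cN}$. In this range the detection threshold is $K\asymp\sqrt{N\log(m/\alpha_0)}$. At a fixed target power, the excess number of copied answers that $\phi$ needs over the best pairwise test of the same level is bounded independently of $m$ and $N$.

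\section{Conclusions}

The count of identical answers gives the best test among functions of that count when the response probabilities are known. The $\Omega$ index gives the best guaranteed power among all tests, up to $C/\sqrt N$, when ability is unknown. It does so for every number of copied answers and down to exponentially small levels.

The guarantee concerns the worst set of copied questions of each size, and another index may do better against a particular set. We have conditioned on the source and treated the item response functions as calibrated. The constants have not been evaluated, so performance on exams of ordinary length remains to be studied numerically.

\end{document}
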